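# GLOBAL IDENTIFICATION FOR NONPARAMETRIC INSTRUMENTAL VARIABLES EXPECTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which expectile levels an instrument identifies. The mean is the level $\tau=1/2$, where identification amounts to completeness. At the other levels, completeness turns out to be neither necessary nor sufficient. We give primitive monotonicity conditions under which the instrumental-variable (IV) expectile curve is globally unique among all bounded measurable perturbations. We then determine the identified levels exactly for three disturbance laws in one linear design. A uniform disturbance identifies every level except $1/2$, a Gaussian disturbance identifies only $1/2$, and a reflected exponential disturbance identifies exactly the levels $\tau\ge 1/(e^2+2)$. In a further design the instrument is independent of the regressor, yet every noncentral expectile curve is identified and minimax estimation recovers it at a polynomial rate.

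## 1 INTRODUCTION

An IV expectile curve balances positive against negative residuals, with unequal weights, at each value of the instrument. For an outcome $Y$, a regressor $X$, an instrument $Z$, and the asymmetric least-squares score $\psi_\tau$, it solves
$$\mathbb E[\psi_\tau\{Y-f_\tau(X)\}\mid Z]=0. \tag{1}$$

Anonymous (2027) estimates $f_\tau$ nonparametrically by a neural minimax method and assumes that the solution is unique. Appendix C.4 of that paper offers pathwise weighted completeness as a sufficient condition and notes that ordinary completeness does not imply it. The condition is not verified in any design with $\tau\neq1/2$. The structural rates in that paper also assume localization, an injective linearization, a tangential condition, and a source condition.

One might expect the mean to be the easiest level to identify, and identification to persist at nearby levels. Both expectations fail. Our contributions are:

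- **A global identification theorem.** Suppose the instrument shifts an upper bound on the regressor, and both the first stage and selection are monotone. Under a strictness condition, every level above $1/2$ is identified (Theorem 4.1). Candidates need not be smooth or close to the truth, and $X$ need not be complete for $Z$.
- **Exact sets of identified levels.** Table 1 gives the full answer for three standard disturbance laws (Theorem 4.2). The uniform law gives identification even where the linearized operator has an infinite-dimensional kernel.
- **Estimation with an instrument independent of the regressor.** In a compactly supported design with $X\perp Z$, the adversarial-moment risk controls structural error on the whole Hölder ball for every $\tau\ne1/2$ (Theorem 4.3).

Table 1: Identified levels when $X=S+U$ and $Y=f_0(X)+U$, with $S$ an exogenous shifter.

| Law of $U$ | Mean identified? | Identified levels |
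|---|---|---|
| uniform | no | $(0,1)\setminus\{1/2\}$ |
| reflected exponential | yes | $[1/(e^2+2),\,1)$ |
| Gaussian | yes | $\{1/2\}$ |

### 1.1 Paper organization

Sections 2 and 3 set up the problem, and Section 4 states the results. Appendix A discusses earlier work, Appendix B sketches the arguments, and Appendices C and D give the proofs.

## 2 PRELIMINARIES

The regressor is scalar unless stated otherwise. We write $\Delta_\pm$ for the positive and negative parts of a function and $|E|$ for Lebesgue measure. The Hölder ball of smoothness $\zeta$ and radius $B_0$ on $[0,1]$ is $\mathcal H^\zeta(B_0)$, where $\zeta=1$ means Lipschitz. Constants $C$ may change from line to line.

**Expectile score.** Fix $\tau\in(0,1)$ and put
$$\kappa=2\tau-1,\qquad w(u)=1-\tau+\kappa\mathbf 1\{u>0\},\qquad \psi(u)=\psi_\tau(u)=u\,w(u).$$
Up to a constant factor, this is the score of Newey & Powell (1987). Replacing $Y$ by $-Y$ exchanges the levels $\tau$ and $1-\tau$.

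**Identified levels.** Let $f_\tau$ solve (1), with integrable residual $R=Y-f_\tau(X)$. The level $\tau$ is *identified* if every bounded measurable $\Delta$ for which $f_\tau+\Delta$ solves (1) satisfies $\Delta(X)=0$ almost surely. This gives uniqueness in any uniformly bounded class containing $f_\tau$, such as a Hölder ball.

## 3 METHOD

### 3.1 A common reduction

**Assumption 3.1 (Shifter).** *There is a real variable $S$ with a positive density on $\mathbb R$ such that $(X,Y)\perp Z\mid S$. For bounded $a$, $\mathbb E\{a(S)\mid Z\}=0$ implies $a(S)=0$.*

One may have $S=Z$, or a latent $S$ equal to a continuous $Z$ plus independent Gaussian noise. The assumption does not imply completeness of $X$ given $Z$.

For bounded $\Delta$, define the bounded function
$$G(s)=\mathbb E[\psi(R)-\psi\{R-\Delta(X)\}\mid S=s].$$
By iterated expectations, $f_\tau+\Delta$ solves (1) if and only if $G=0$ almost everywhere.

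Suppose $X$ has conditional density $p(x\mid s)$. Using jointly measurable versions, set
$$k(s,x,a)=p(x\mid s)\{1-\tau+\kappa\,\mathbb P(R>a\mid X=x,S=s)\}.$$
Since $\psi'=w$ away from zero,
$$G(s)=\int K(s,x)\Delta(x)\,dx,\qquad K(s,x)=\int_0^1k\{s,x,t\Delta(x)\}\,dt. \tag{2}$$
The kernel $K$ depends on the unknown $\Delta$. We therefore seek a property of $k$ that survives the averaging in (2) and forces injectivity.

### 3.2 Additive designs

Our examples have the form
$$X=S+U,\qquad Y=f_0(X)+\epsilon,\qquad (U,\epsilon)\perp(S,Z),\qquad \mathbb E|\epsilon|<\infty. \tag{3}$$
Every level is then correctly specified, with $f_\tau=f_0+c_\tau$ and $c_\tau$ the $\tau$-expectile of $\epsilon$.

## 4 THEORETICAL ANALYSIS

Assumption 3.1 is maintained in Sections 4.1 and 4.2.

### 4.1 Global identification under monotonicity

**Assumption 4.1 (Monotone design).**

1. *One-sided support.* $p(x\mid s)=0$ for $x>s$. For $x\le s$, $p(x\mid s)\le \bar q(s-x)$, where $\bar q$ is bounded, nonincreasing, and integrable on $[0,\infty)$.
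2. *Monotonicity.* For all $x$ and $a$, the map $s\mapsto k(s,x,a)$ is nonincreasing on $[x,\infty)$.
3. *Strictness.* For each $B<\infty$ there are $\lambda>0$ and a nonempty bounded open interval $I\subset(0,\infty)$ such that
$$k(x+v,x,a)-k(x+v',x,a)\ge\lambda(v'-v)$$
for all $x$, all $|a|\le B$, and all $v<v'$ in $I$.

Think of $S$ as an offered dose and $X\le S$ as the dose taken, on a logarithmic scale. For $\tau\ge1/2$, clause 2 follows from two conditions. First, $p(x\mid s)$ is nonincreasing in $s\ge x$. Second, among units taking the same dose, those offered more have stochastically lower outcomes. When $S=Z$, both are statements about observed distributions.

**Theorem 4.1 (Global identification).** *Under Assumption 4.1, the level $\tau$ is identified.*

**Corollary 4.1 (Additive designs).** *In (3), let $U\le0$ have a bounded density that is nondecreasing on $(-\infty,0]$. Let $\mathbb P(\epsilon>a\mid U=u)$ be nondecreasing in $u$ for every $a$.*

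1. *If the density of $U$ has a positive continuous derivative on some interval, every $\tau\ge1/2$ is identified.*
2. *If $\epsilon=\gamma U+\epsilon_0$, where $\gamma>0$ and $\epsilon_0\perp U$ has a positive continuous density, every $\tau>1/2$ is identified.*

Part 1 covers reflected exponential, half-normal, and shifted Pareto first-stage errors. In part 2, strictness comes from the endogeneity itself. If $U$ is uniform, part 2 and its reflection identify every $\tau\ne1/2$, although the mean is not identified.

### 4.2 Exact sets of identified levels

**Theorem 4.2 (Three disturbance laws).** *In (3), let $\epsilon=U$.*

1. *If $U$ is uniform on $[-1,0]$, then $\tau$ is identified if and only if $\tau\neq1/2$.*
2. *If $-U$ is standard exponential, then $\tau$ is identified if and only if $\tau\ge1/(e^2+2)\approx0.1065$.*
3. *If $U$ is standard normal, then $\tau$ is identified if and only if $\tau=1/2$. For each $\tau\ne1/2$ and all small $\ell>0$, there is a solution $f_\tau+\Delta$ with $0<\|\Delta\|_\infty\le2\ell$ and $\operatorname{Lip}(\Delta)\le7$.*

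Part 1 lies outside Theorem 4.1 because strictness fails. Part 2 shows that the restriction on $\tau$ in Corollary 4.1 cannot be dropped.

**The rank condition.** The linearization of (1) is $T\Delta=\mathbb E\{w(R)\Delta(X)\mid Z\}$. In part 1,
$$-c_\tau=\{1+\sqrt{\tau/(1-\tau)}\}^{-1}.$$
If this number equals $i/j$ for integers $i,j$, then $T$ annihilates every mean-zero function of period $1/j$. This happens at a dense set of levels, including $0.8$ and $0.9$. In part 3, by contrast, $T$ is injective on bounded functions (Lemma D.1). Injectivity on bounded functions is therefore neither necessary nor sufficient for identification, even locally in the supremum norm.

**Several regressors.** Corollary 4.1 and the classification in Theorem 4.2 extend to $X=S+\rho U\in\mathbb R^d$, with $\rho\ne0$ and Assumption 3.1 imposed on $\mathbb R^d$. Indeed, $G(s)$ involves $\Delta$ only along $s+\mathbb R\rho$, so uniqueness follows line by line from Fubini's theorem. Spurious solutions extend as $\Delta(\rho^\top x/\|\rho\|^2)$, and this direction does not need Assumption 3.1.

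Any endogenous design with an additive first stage and jointly Gaussian errors independent of $Z$ has this form, as one sees by regressing the first-stage error on $\epsilon$. Thus the ten-dimensional Gaussian design used for mean IV in Anonymous (2027, Appendix G.1) identifies no other level.

### 4.3 From adversarial risk to structural error

Let $Z\sim\mathrm{Unif}[0,1]$, $U\sim\mathrm{Unif}[-1,0]$, and $\epsilon_0\sim N(0,1)$ be independent, and set
$$X=(Z+U)\bmod 1,\qquad Y=f_0(X)+U+\epsilon_0. \tag{4}$$
Here $X\perp Z$, so the mean restriction determines only the integral of the curve. With $\mathcal F^*=\mathcal G^*=\mathcal H^\zeta(B_0)$, the adversarial-moment risk is
$$\mathcal L(f)=\sup_{g\in\mathcal G^*}\big|\mathbb E[\psi\{Y-f(X)\}g(Z)]\big|.$$
Let $\widehat f$ minimize its empirical version over $\mathcal F^*$, based on $n$ independent observations.

**Theorem 4.3 (Global strong-norm bound).** *In (4), let $\tau\ne1/2$ and $f_\tau=f_0+c_\tau\in\mathcal F^*$. Then $\tau$ is identified. There is $C=C(\tau,\zeta,B_0)$ such that*
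$$\|f-f_\tau\|_{L^1(P_X)}\le C\,\mathcal L(f)^{\zeta/(2\zeta+1)}\qquad\text{for every }f\in\mathcal F^*.$$
*If $\zeta>1/2$, then $\mathbb E\|\widehat f-f_\tau\|_{L^1(P_X)}=O(n^{-\zeta/(4\zeta+2)})$.*

No localization, tangential, or source condition is assumed. An $L^2$ rate follows from $\|f-f_\tau\|_2^2\le2B_0\|f-f_\tau\|_1$. We do not claim that these rates are optimal.

## 5 CONCLUSION

Identification of the IV mean does not determine identification of any other expectile. Asymmetric weighting can identify a curve when the instrument is independent of the regressor, and it can destroy identification in the Gaussian model. Monotone first stages and monotone selection give a primitive route to global uniqueness.

The negative results have limits. The spurious curves are Lipschitz in the Gaussian case and are only shown to be bounded in the exponential case. Global uniqueness in smoother classes is not settled for these two designs. The positive results use a one-sided confounder acting in a single direction.

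## APPENDIX

## A RELATED WORK

For the mean, Newey & Powell (2003) connect identification with completeness, and D'Haultfœuille (2011) gives primitive conditions for additive first stages. IV expectiles are treated semiparametrically by Sobotka et al. (2013) and parametrically by Bennett & Kallus (2023). The closest work is Anonymous (2027), whose path identity (45) underlies our (2). We know of no earlier primitive global identification result for nonparametric IV expectiles.

For quantiles with a continuous regressor, Chernozhukov & Hansen (2005) obtain global identification from completeness conditions on candidate-dependent weighted laws. Loh (2019) uses joint completeness for the regressor and residual. Chen et al. (2014) prove local identification from a rank condition and a restriction on deviations, and give a sequence-space example in which the rank condition alone is insufficient. Our uniqueness results are global and include cases where both completeness and the rank condition fail.

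It is known that residual weights change instrument relevance (Alejo et al., 2023). It is also known that full independence can identify more than mean independence (Dunker et al., 2014; Torgovitsky, 2015). Here a competing curve need satisfy only the single restriction (1), which is all the estimator uses.

Several proof ideas come from other fields:

- Lemma C.1 is a form of the $L^1$ contraction principle for renewal equations (see Michel et al., 2005). Its sign structure resembles connected substitutes (Berry et al., 2013).
- The uniform proof ends with the invariant-curve equation of an integrable twist map (see Herman, 1983).
- The exponential threshold is Euler's threshold for iterated exponentials in other coordinates (see Knoebel, 1981).
- The Gaussian construction composes a monotone map with a measure-preserving one, as in the factorization of Ryff (1970).

## B PROOF SKETCH

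Split (2) as $G=N_+-N_-$ according to the sign of $\Delta$. As $s$ increases, existing mass in $N_\pm$ decays and new mass enters at $x=s$. The new mass has only one sign. If the two totals must stay equal, neither can increase. It then suffices to show that they approach zero along a sequence $s_n\to-\infty$. Strictness gives this in Theorem 4.1, and a quadratic energy gives it in the uniform design.

The exponential design reduces to a delay equation whose constant solution loses stability at the stated threshold. In the Gaussian design, we fold a short interval in a measure-preserving way. This changes the moment only to second order, and a contraction argument removes the error exactly.

## C PROOFS

### C.1 A monotonicity lemma

Assume clauses 1 and 2 of Assumption 4.1 and fix a bounded $\Delta$. Take $K(\cdot,x)$ right-continuous, which alters (2) only on a null set. Let $\mu_x$ be the nonnegative measure $-d_sK(s,x)$ on $(x,\infty)$. Define
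$$N_\pm(s)=\int K(s,x)\Delta_\pm(x)\,dx,\qquad \beta_\pm(x)=K(x,x)\Delta_\pm(x),\qquad D_\pm=\int\mu_x\,\Delta_\pm(x)\,dx.$$
For $s<s'$ and every $x$,
$$K(s',x)-K(s,x)=K(x,x)\mathbf 1\{s<x\le s'\}-\mu_x((s,s']).$$
Integrate against $\Delta_\pm$. Since $N_\pm$ and $\beta_\pm$ are bounded, the measures $D_\pm$ are locally finite, and
$$dN_\pm=\beta_\pm\,ds-D_\pm. \tag{5}$$

**Lemma C.1.** *Suppose $G=0$ almost everywhere. Then $D_\pm=\beta_\pm\,ds+\Lambda$ for a single finite nonnegative measure $\Lambda$. If either $\Delta_+(s_n+\cdot)$ or $\Delta_-(s_n+\cdot)$ tends to zero in $L^1_{\rm loc}$ along some $s_n\to-\infty$, then $\Delta(X)=0$ almost surely.*

*Proof.* By right-continuity, $N_+=N_-=:N$ everywhere. By (5),
$$\Lambda:=-dN=D_+-\beta_+\,ds=D_--\beta_-\,ds.$$
This measure equals $D_+$ on $\{\Delta\le0\}$ and $D_-$ on $\{\Delta>0\}$, so it is nonnegative. Hence $N$ is nonincreasing, and $\Lambda$ is finite because $N$ is bounded.

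For either sign, $N(s_n)\le\int_0^\infty\bar q(v)\Delta_\pm(s_n-v)\,dv$. The additional hypothesis therefore gives $N(s_n)\to0$. As $N$ is nonnegative and nonincreasing, it vanishes identically. Finally, $2N(S)\ge\min(\tau,1-\tau)\,\mathbb E\{|\Delta(X)|\mid S\}$. □

### C.2 Proofs of Theorem 4.1 and Corollary 4.1

*Proof of Theorem 4.1.* Suppose $G=0$. Take $\lambda$ and $I=(v_0,v_1)$ from clause 3 with $B=\|\Delta\|_\infty$. The functions $W_\pm=\mathbf 1_I*\Delta_\pm$ are bounded and Lipschitz. Clause 3 gives $\mu_x\ge\lambda\mathbf 1_I(s-x)\,ds$, and hence
$$D_\pm\ge\lambda W_\pm\,ds. \tag{6}$$

Let $r\in L^1(\mathbb R)$ be the density of the absolutely continuous part of $\Lambda$. Then $\beta_\pm+r\ge\lambda W_\pm$ almost everywhere. Since $\min(\beta_+,\beta_-)=0$ and $\beta_\pm\le\bar q(0)\Delta_\pm$, we obtain
$$r\ge\lambda\min(W_+,W_-),\qquad \bar q(0)W_\pm+\mathbf 1_I*r\ge\lambda\,\mathbf 1_I*W_\pm.$$

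By Arzelà–Ascoli, there are $s_n\to-\infty$ along which $W_\pm(s_n+\cdot)$ converge locally uniformly to limits $\overline W_\pm$. The translates of $r$ tend to zero in $L^1_{\rm loc}$. Therefore
$$\min(\overline W_+,\overline W_-)=0,\qquad \bar q(0)\overline W_\pm\ge\lambda\,\mathbf 1_I*\overline W_\pm.$$

If one limit is positive at $s_0$, the second relation and continuity make it positive on $s_0+(jv_0,jv_1)$ for every $j\ge1$. These intervals cover a right half-line. By the first relation, one of the two limits must vanish identically. The corresponding translates of $\Delta_+$ or $\Delta_-$ tend to zero in $L^1_{\rm loc}$, and Lemma C.1 applies. □

*Proof of Corollary 4.1.* Let $q$ be the density of $-U$. For $v\ge0$,
$$k(x+v,x,a)=q(v)\{1-\tau+\kappa\,\mathbb P(\epsilon>a+c_\tau\mid U=-v)\}.$$
Both factors are nonnegative and nonincreasing when $\kappa\ge0$, so clauses 1 and 2 hold.

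In part 1, $-q'$ is bounded below by a positive constant on an interval, and the second factor is at least $1-\tau$. In part 2, choose a bounded interval on which $q$ is bounded away from zero. There the second factor has derivative $-\kappa\gamma\,p_{\epsilon_0}(a+c_\tau+\gamma v)$, which is bounded away from zero for $|a|\le B$. Clause 3 follows in both cases. □

### C.3 Proof of Theorem 4.2, part 1

At $\tau=1/2$, $\Delta(x)=\sin2\pi x$ gives a second solution. Reflecting $(X,S,Y)$ preserves the design up to translations and exchanges $\tau$ with $1-\tau$. We may therefore assume $\tau>1/2$, so that clauses 1 and 2 of Assumption 4.1 hold.

Write a solution as $f_0-u$ with $u$ bounded, and put $h(x)=x+u(x)$. The restriction becomes
$$\int_{s-1}^s\psi\{h(x)-s\}\,dx=0. \tag{7}$$
The left side is Lipschitz in $s$, so (7) holds for all $s$. Differentiating gives, almost everywhere,
$$\psi\{u(s)\}-\psi\{u(s-1)-1\}=1-\tau+\kappa\eta(s),\qquad \eta(s)=|\{x\in(s-1,s):h(x)>s\}|. \tag{8}$$

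**Step 1: $0\le u\le1$ almost everywhere.** If $u(s)>1$, then (8) forces $u(s-1)>1$ and
$$\tau u(s-1)=\tau u(s)+\kappa\{1-\eta(s)\}.$$
For almost every such $s$, the bounded sequence $u(s-n)$ is thus nondecreasing, and $\eta(s-n)\to1$.

Suppose $E=\{u>1+\delta\}$ has positive measure for some $\delta>0$. Since $E-1\subset E$ up to null sets, every unit interval far enough to the left meets $E$ in measure at least some $m>0$. In (7) at $s-n$, the set $E$ contributes at least $\tau\delta m$. The negative part is at most $C\{1-\eta(s-n)\}\to0$, a contradiction.

If $u(s)<0$, then (8) gives
$$(1-\tau)u(s-1)=(1-\tau)u(s)-\kappa\eta(s).$$
Now $u(s-n)$ is nonincreasing and $\eta(s-n)\to0$. If $\{u<-\delta\}$ had positive measure, it would contribute a fixed negative amount to (7) at $s-n$. The positive part is at most $C\eta(s-n)\to0$, again a contradiction.

Equation (8) now reads
$$u(s)=\alpha u(s-1)+(1-\alpha)\eta(s),\qquad \eta(s)=\int\mathbf 1\{x<s<h(x)\}\,dx, \tag{9}$$
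with $\alpha=(1-\tau)/\tau\in(0,1)$. The function $s-\eta(s)$ is nondecreasing. After modification on a null set, $u=(1-\alpha)\sum_{j\ge0}\alpha^j\eta(\cdot-j)$, so $s-u(s)$ is nondecreasing too.

**Step 2: an energy bound.** Expand $\eta^2$ as a double integral. Because $0\le u\le1$, the boundary terms are bounded uniformly in $L$, and
$$\int_{-L}^L\eta^2=2\int_{-L}^L\!\int_x^\infty\big(\min\{h(x),h(y)\}-y\big)_+\,dy\,dx+O(1).$$
Since $h(y)\ge y$, the integrand equals $(h(x)-y)_+-(h(x)-h(y))_+$. Hence
$$\int_{-L}^L\eta^2=\int_{-L}^Lu^2-2\int_{-L}^L\!\int_x^\infty\{h(x)-h(y)\}_+\,dy\,dx+O(1).$$
Squaring (9) gives
$$u^2=\alpha u(\cdot-1)^2+(1-\alpha)\eta^2-\alpha(1-\alpha)\{u(\cdot-1)-\eta\}^2.$$
Integrate over $[-L,L]$, substitute the previous identity, and let $L\to\infty$. The terms in $\int u^2$ cancel, leaving
$$\iint_{x<y}\{h(x)-h(y)\}_+\,dx\,dy+\int_{\mathbb R}\{u(s-1)-\eta(s)\}^2\,ds<\infty. \tag{10}$$

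**Step 3: a limit at $-\infty$.** By Helly's selection theorem, $u(s_n+\cdot)\to\bar u$ pointwise along some $s_n\to-\infty$. Define $\bar h$ and $\bar\eta$ from $\bar u$. By dominated convergence, $\bar u$ satisfies (7), and $\eta(s_n+s)\to\bar\eta(s)$ except at the countably many $s$ with $|\{\bar h=s\}|>0$.

The tails of the integrals in (10) vanish. Together with (9), this gives
$$\bar u(s)=\bar u(s-1)=\bar\eta(s)\quad\text{a.e.},\qquad \bar h(x)\le\bar h(y)\quad\text{for a.e. }x<y.$$
Both $s+\bar u(s)$ and $s-\bar u(s)$ are thus essentially nondecreasing. We may take $\bar u$ to be 1-Lipschitz and 1-periodic.

Let $\xi(s)=\max\{x:\bar h(x)=s\}$. Then $\bar\eta(s)=s-\xi(s)=\bar u\{\xi(s)\}$. Since $\bar\eta=\bar u$ almost everywhere, continuity yields
$$\bar u\{s-\bar u(s)\}=\bar u(s)\qquad\text{for all }s.$$
The $j$th iterate of the nondecreasing map $s\mapsto s-\bar u(s)$ is therefore $s\mapsto s-j\bar u(s)$. It is nondecreasing for every $j$, so $\bar u$ is nonincreasing. Being periodic, $\bar u$ is constant, and (7) gives $\bar u=-c_\tau$.

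Thus $\Delta=-u-c_\tau$ satisfies $\Delta(s_n+\cdot)\to0$ in $L^1_{\rm loc}$. Lemma C.1 completes the proof. □

### C.4 Proof of Theorem 4.2, part 2

Corollary 4.1 covers $\tau\ge1/2$. Let $\tau<1/2$ and $A=(1-2\tau)/\tau$. With $u$ and $h$ as in Appendix C.3, the restriction says that
$$J(s)=\int_{-\infty}^s\psi\{h(x)-s\}e^x\,dx$$
vanishes. This function is locally absolutely continuous and tends to zero at $-\infty$. So it vanishes if and only if $J'=0$, that is,
$$\psi\{u(s)\}=\int_0^\infty w\{u(s-v)-v\}e^{-v}\,dv\quad\text{a.e.}$$
The right side is positive. The restriction is therefore equivalent to
$$u(s)=1+A\int_0^\infty\mathbf 1\{u(s-v)\le v\}e^{-v}\,dv\quad\text{a.e.} \tag{11}$$
Put $\Gamma(y)=1+Ae^{-y}$. Its unique fixed point is $b=-c_\tau$. The condition $\tau\ge1/(e^2+2)$ is $A\le e^2$.

**Uniqueness for $A\le e^2$.** Let $m\le M$ be the essential infimum and supremum of $u$. Equation (11) gives $m\ge1$, $M\le\Gamma(m)$, and $m\ge\Gamma(M)$. Since $\Gamma$ is decreasing,
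$$M-m\le\Gamma(\Gamma(M))-\Gamma(\Gamma(m)).$$
With $t=Ae^{-y}$, we have $(\Gamma\circ\Gamma)'(y)=Ae^{-1}te^{-t}\le Ae^{-2}\le1$. The first inequality is strict unless $t=1$. Hence $m=M=b$.

**Nonuniqueness for $A>e^2$.** Since $(b-1)e^b=A$, we have $b>2$. The inverse $\Gamma^{-1}$ has derivative $-1/(y-1)$, so it is a contraction near $b$.

Take a nonzero smooth $\chi$, compactly supported in $(0,b)$, with small $C^1$ norm. For $x\in[0,b]$ and $j\ge0$, set
$$u_j(x)=\Gamma^{-j}\{b+\chi(x)\},\qquad x_j(x)=x-\sum_{i=1}^ju_i(x).$$
The norms $\|u_i'\|_\infty$ decay geometrically. For small $\chi$, we therefore have $|x_j'-1|\le1/2$ for all $j$, and $x_j$ maps $[0,b]$ increasingly onto $[-jb,-(j-1)b]$. Define $u$ on $(-\infty,b]$ by $u\{x_j(x)\}=u_j(x)$. Its values are close to $b$.

For $j\ge1$, $h(x_j)=x_{j-1}$. So $h$ is an increasing bijection from $(-\infty,0]$ to $(-\infty,b]$. Also $h>b$ on $(0,b]$, because $|\chi'|<1$. At $s=x_{j-1}(x)$, the right side of (11) is thus
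$$1+Ae^{x_j(x)-s}=\Gamma\{u_j(x)\}=u_{j-1}(x)=u(s).$$
This proves (11) on $(-\infty,b]$.

Since $u\ge1$, the right side of (11) depends only on $u$ on $(-\infty,s-1]$. The equation therefore extends $u$ to the right, one unit interval at a time, with values in $[1,1+A]$. The result is a bounded nonconstant solution. □

### C.5 Proof of Theorem 4.2, part 3

At $\tau=1/2$, identification follows from completeness of the Gaussian location family. Let $\kappa\neq0$, $c=c_\tau$, and $p(v)=\varphi(v+c)$, where $\varphi$ is the standard normal density. Write $\bar P(v)=\int_v^\infty p$. With $h(x)=x-\Delta(x)$ and $t=s+c$, we must solve
$$m(t):=\int\psi\{h(x)-t\}p(x-t)\,dx=0\qquad\text{for all }t.$$

**The fold.** Fix $0<\ell\le1$. Let $z$ be the continuous map that is the identity outside $[0,\ell]$ and has slopes $3,-3,3$ on the three thirds of that interval. It preserves Lebesgue measure. We look for $h=(\mathrm{id}+\theta)^{-1}\circ z$, with $\theta$ in
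$$\mathcal B=\{\theta:\|\theta\|_\infty\le\ell,\ \operatorname{Lip}(\theta)\le1/2\}.$$
This set is complete in the supremum norm.

Define
$$H(y,t)=\int\mathbf 1\{z(x)>y\}p(x-t)\,dx,\qquad Q(r,a,t)=H(r+a,t)-\bar P(r-t)+a\,p(r-t).$$
We have $\int\psi p=0$ and
$$\psi(h-t)-\psi(x-t)=\int w(r-t)[\mathbf 1\{r<h\}-\mathbf 1\{r<x\}]\,dr.$$
Moreover, $r<h(x)$ exactly when $z(x)>r+\theta(r)$. Fubini's theorem gives
$$m(t)=-\int(wp)(r-t)\,\theta(r)\,dr+\int w(r-t)\,Q\{r,\theta(r),t\}\,dr. \tag{12}$$

**Remainder bounds.** For $|a|\le\ell$ and $j=0,1,2$, the function $\partial_t^jQ$ is locally Lipschitz in $(r,a)$, and
$$|\partial_t^jQ|\le C\ell^2e^{-|r-t|},\qquad |\nabla_{r,a}\partial_t^jQ|\le C\ell e^{-|r-t|}\quad\text{a.e.} \tag{13}$$
To see this, write $Q$ as the Taylor remainder $\bar P(r+a-t)-\bar P(r-t)+ap(r-t)$ plus $E(r+a,t)$, where $E(y,t)=H(y,t)-\bar P(y-t)$. The Taylor remainder satisfies (13) by Gaussian decay.

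The function $E$ vanishes unless $y\in[0,\ell]$. Measure preservation gives
$$E(y,t)=\int_0^\ell\mathbf 1\{z(x)>y\}\,[p(x-t)-p\{z(x)-t\}]\,dx.$$
The bracket and its first two $t$-derivatives are $O(\ell e^{-|t|})$, and $|\{y<z\le y'\}|=y'-y$. So $\partial_t^jE$ is $C\ell e^{-|t|}$-Lipschitz in $y$, and hence bounded by $C\ell^2e^{-|t|}$. Since $r+a\in[0,\ell]$ implies $|r|\le2$, (13) follows.

**The fixed point.** Let $\pi$ and its convolution inverse $\nu$ be the measures in Lemma D.1. Differentiating (12) yields $m-m'=-\pi*\theta+\mathcal N(\theta)$, where
$$\mathcal N(\theta)(t)=\kappa\,Q\{t,\theta(t),t\}+\int w(r-t)\,(Q-\partial_tQ)\{r,\theta(r),t\}\,dr.$$
For $\theta,\tilde\theta\in\mathcal B$, (13) gives
$$\|\mathcal N(\theta)\|_\infty\le C\ell^2,\qquad \operatorname{Lip}\mathcal N(\theta)\le C\ell,\qquad \|\mathcal N(\theta)-\mathcal N(\tilde\theta)\|_\infty\le C\ell\|\theta-\tilde\theta\|_\infty.$$
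For the middle bound, the first term of $\mathcal N$ is $C\ell$-Lipschitz. The derivative of the second consists of a boundary term and an integral, both $O(\ell^2)$.

For small $\ell$, the map $\theta\mapsto\nu*\mathcal N(\theta)$ is therefore a contraction of $\mathcal B$ into itself. At its fixed point, $m=m'$. Since $m$ is bounded, $m=0$.

The resulting $h$ is 6-Lipschitz and within $2\ell$ of the identity. It is not monotone, because $z$ is not. Thus $\Delta=\mathrm{id}-h$ is nonzero and satisfies the stated bounds. □

### C.6 Proof of Theorem 4.3

The reflection $(X,Z,Y)\mapsto(1-X,1-Z,-Y)$ lets us assume $\tau>1/2$. Extend a bounded $\Delta=f-f_\tau$ periodically. Then (2) holds for $s=z\in[0,1]$, with
$$k(x+v,x,a)=\mathbf 1\{0\le v<1\}\{1-\tau+\kappa\,\mathbb P(\epsilon_0>a+c_\tau+v)\}.$$
This kernel satisfies Assumption 4.1 with $I=(0,1)$. Relations (5) and (6) do not require $G=0$, and here $W_\pm=\|\Delta_\pm\|_1$. The function $G$ is Lipschitz and periodic. All norms below are taken over one period.

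**Stability.** By (5) and periodicity, $D_\pm$ has mass $\int_0^1\beta_\pm$. Put $\delta=\min(\|\Delta_+\|_1,\|\Delta_-\|_1)$. By (6), both $D_+$ and $D_-$ dominate $\lambda\delta\,ds$. Hence
$$\|G'\|_1\ge\int_0^1(\beta_++\beta_-)-\|D_+-D_-\|_{\rm TV}\ge2\lambda\delta.$$
Also, $\int_0^1N_\pm$ lies between $(1-\tau)\|\Delta_\pm\|_1$ and $\tau\|\Delta_\pm\|_1$. It follows that $\|G\|_1\ge(1-\tau)\|\Delta\|_1-\delta$. Together these give
$$(1-\tau)\|\Delta\|_1\le\|G\|_1+\|G'\|_1/(2\lambda). \tag{14}$$
In particular, $\tau$ is identified.

**Interpolation.** Now let $f\in\mathcal F^*$. Define the smooth function $\Psi(v,a)=\int_0^a\{1-\tau+\kappa\mathbb P(\epsilon_0>y+c_\tau+v)\}\,dy$. Then
$$G(z)=\int_0^z\Psi\{z-x,\Delta(x)\}\,dx+\int_z^1\Psi\{z-x+1,\Delta(x)\}\,dx.$$
Differentiating such an expression produces a smooth function of $\Delta(z)$ and another expression of the same form. By induction, $G\in\mathcal H^{\zeta+1}(C)$.

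Partition $[0,1]$ into intervals of length $t$. On the $i$th interval, let $P_i$ be a Taylor polynomial of $G$ of degree $\lceil\zeta\rceil$, so that $|G-P_i|\le Ct^{\zeta+1}$ and $|G'-P_i'|\le Ct^\zeta$ there. Let $\chi_i$ be a fixed nonnegative smooth bump rescaled to that interval. Set $g_i=\chi_iP_i/\|P_i\|_\infty$, with $g_i=0$ if $P_i=0$. Norms of $P_i$ are taken on its interval.

Equivalence of norms on polynomials of fixed degree gives
$$\|P_i\|_1+t\|P_i'\|_1\le C\int P_ig_i,\qquad \sum_ig_i\in\mathcal H^\zeta(Ct^{-\zeta}).$$
Since $\mathcal L(f)=\sup_{g\in\mathcal G^*}|\int_0^1Gg|$, we get $\sum_i\int P_ig_i\le Ct^{-\zeta}\mathcal L(f)+Ct^{\zeta+1}$. Therefore
$$\|G\|_1+\|G'\|_1\le Ct^{-\zeta-1}\mathcal L(f)+Ct^\zeta.$$
The risk is bounded on $\mathcal F^*$, so we may choose $t\asymp\mathcal L(f)^{1/(2\zeta+1)}$, or let $t\to0$ if the risk is zero. With (14), this proves the deterministic bound.

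**Estimation.** Empirical optimality and $\mathcal L(f_\tau)=0$ give
$$\mathcal L(\widehat f)\le2\sup_{f\in\mathcal F^*,\,g\in\mathcal G^*}\big|(P_n-P)[\psi\{Y-f(X)\}g(Z)]\big|.$$
The integrand is Lipschitz in $(f,g)$ for the supremum norm, with square-integrable coefficient $|Y|+2B_0$. The class therefore has bracketing entropy $O(\varepsilon^{-1/\zeta})$ at scale $\varepsilon$. For $\zeta>1/2$ its bracketing integral is finite, so the expected supremum is $O(n^{-1/2})$ (van der Vaart & Wellner, 1996, Theorems 2.7.1, 2.7.11, and 2.14.2). Jensen's inequality finishes the proof. □

## D AUXILIARY RESULTS

We use Wiener's lemma (Gelfand et al., 1964): if $a\neq0$, $F\in L^1(\mathbb R)$, and $a+\widehat F$ has no real zero, then $a\delta_0+F\,dx$ has a convolution inverse that is a finite measure.

**Lemma D.1 (Gaussian expectile kernel).** *Let $\tau\ne1/2$, let $c$ be the $\tau$-expectile of $N(0,1)$, and put $p(v)=\varphi(v+c)$ and $\check k(v)=(wp)(-v)$. Then $\pi=\check k-\check k'$, with the derivative taken in the sense of distributions, is a finite measure with a finite convolution inverse $\nu$. In particular, convolution with $\check k$ is injective on $L^\infty(\mathbb R)$.*

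*Proof.* We have
$$(wp)'=\kappa p(0)\delta_0-(v+c)\,wp. \tag{15}$$
So $\pi$ is $\kappa p(0)\delta_0$ plus an integrable function. Its Fourier transform is $(1-i\omega)\phi(\omega)$, where $\phi(\omega)=\int e^{i\omega v}(wp)(v)\,dv$.

The expectile equation is $\int v\,wp=0$. Integrating (15) therefore gives $\kappa p(0)=c\phi(0)$. Taking Fourier transforms in (15) then shows that $y=1-\phi/\phi(0)$ satisfies
$$y'=\omega(1-y)-icy,\qquad y(0)=0.$$
Hence
$$y(\omega)=\int_0^\omega t\,e^{(t^2-\omega^2)/2+ic(t-\omega)}\,dt,\qquad |y(\omega)|\le1-e^{-\omega^2/2}<1.$$
Thus $\phi$ has no real zero, and Wiener's lemma supplies $\nu$, which is real because $\pi$ is. If $\check k*\theta=0$ for a bounded $\theta$, then $\pi*\theta=0$, and so $\theta=\nu*\pi*\theta=0$. □
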